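# On the Statistical Benefits of Order in Curriculum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the order of tasks can matter to stochastic gradient descent (SGD) in multitask linear regression with bounded signal-to-noise ratio and arbitrary covariances. The benchmark is the best risk of any estimator combined with any adaptive task scheduler. With $N$ samples, the best SGD curriculum with $k$ stages is always within a factor $O(\sqrt{N/k})$ of this benchmark, and this factor is tight for every $k\le N$. The lower bound covers every preset schedule whose task mixture has total variation at most $k$, including schedules with weight decay and iterate averaging. In particular, there is a three-dimensional problem on which all static mixtures and all pacing-function curricula have constant risk, while well-ordered SGD has risk $O(N^{-1/2})$. We also give a deterministic far-to-near curriculum whose last iterate is optimal up to a factor polynomial in $\log N$ and the number of tasks.

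## 1 Introduction

A curriculum decides how many samples each task contributes and in which order the learner sees them. Xu and Tewari (2022) studied the first decision for linear regression tasks whose parameters lie near a target parameter. They attributed the value of order to easier optimization, and treated the statistical benefit of a curriculum as a function of its sample counts.

This is appropriate for an unrestricted estimator, which can rearrange its data. In practice, however, curricula are fed to gradient methods. Can a well-chosen order make plain SGD as accurate as the best possible estimator? Is a tuned data mixture, or a few training phases, already enough?

We answer both questions in the unstructured model of Xu and Tewari, without their assumption that every task covers every direction.

1. **Order is necessary.** A curriculum whose mixture has total variation at most $k$ can lose a factor $\sqrt{N/k}$ (Theorem 2). This loss persists with unlimited source data and computation.
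2. **Order is sufficient.** Some curriculum with $k$ stages loses at most $O(\sqrt{N/k})$ (Theorem 3). Without a limit on stages, one pass of SGD is optimal up to a constant.
3. **Averaging can be replaced by a direction of training.** If distant tasks are retired first and the batch size grows, the last iterate is nearly optimal (Theorem 4).

The constants in Theorems 2 and 3 are universal for the Bayes risk and for the minimax risk at a test point. For the minimax risk under a target covariance of rank $r$, the upper bounds carry an extra factor $r^2$.

## 2 Background

**Benefits of order.** Bengio et al. (2009) motivated curricula as continuation methods for non-convex objectives. Abbe et al. (2023) proved an advantage for networks learning parities, and Weinshall and Amir (2020) studied local convergence rates for convex losses. In linear regression, Evron et al. (2022) bounded forgetting under cyclic and random orders, Wu et al. (2022) analyzed pretraining followed by fine-tuning, and Wen et al. (2026) studied how the best timing of target data depends on the learning rate. We know of no earlier result that determines the distance from statistical optimality as a function of the number of stages.

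**Statistical benchmarks.** Cohen et al. (2024) developed the model of Xu and Tewari for Gaussian means. Chakraborty and Maity (2026) studied oracle and adaptive rates with several sources. Both allow unrestricted estimators. Our benchmark, Theorem 1, uses standard tools: the Gaussian hierarchical model (Lindley and Smith, 1972; Konobeev et al., 2021) and the two-point method for linear functionals (Donoho, 1994).

**Blocks of steps.** Consecutive steps on one quadratic loss act like one step on a surrogate with a flattened spectrum (Charles and Konečný, 2021). Truncated gradient descent has also been interpreted as hierarchical Bayesian inference (Grant et al., 2018). Our upper bounds build on these ideas and on the analysis of averaged SGD by Bach and Moulines (2013). The recursion in Section 4 is modeled on the symmetric multigrid W-cycle (Hackbusch, 1985). Our hard problem starts from the fact that a matrix-weighted average of two nearby vectors can be far from both (Chamberlain and Leamer, 1976).

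**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\preceq$ is the Loewner order. The standard basis vectors are $\mathbf e_j$. For a random vector $Z$, put $\mathcal M(Z)=\mathbb E ZZ^\top$. By Minkowski's inequality, if $\mathcal M(Z_j)\preceq c_j^2V$ with $c_j\ge 0$, then $\mathcal M(\sum_jZ_j)\preceq(\sum_jc_j)^2V$.

## 3 Curricula with Few Stages

### 3.1 Formulations

There are $T$ tasks, and task $T$ is the target. A sample from task $t$ satisfies
$$Y=X^\top\theta_t^*+\epsilon,\qquad \mathbb E XX^\top=\Sigma_t,\qquad \epsilon\sim\mathcal N(0,\sigma_t^2).$$
The noise is independent of $X\in\mathbb R^d$, and the law of $X$ does not depend on the parameters. The matrices $\Sigma_t$ may be singular and need not commute.

**Transfer distance.** Write $\delta_t=\theta_t^*-\theta_T^*$. Fix $R>0$ and $Q\in[0,R]^T$ with $Q_T=0$. The worst-case model is
$$\Theta(Q)=\{\theta^*:\ \|\theta_T^*\|\le R,\ \|\delta_t\|\le Q_t\text{ for all }t\}.$$
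In the average-case model, $\theta_T^*\sim\mathcal N(0,R^2I)$ and $\delta_t\sim\mathcal N(0,Q_t^2I)$ are independent.

**Assumption 1 (Bounded signal-to-noise ratio).** *With $\eta_t=R^2/\sigma_t^2$, every task satisfies $\eta_t\,\mathbb E[\|X\|^2XX^\top]\preceq\Sigma_t$.*

For centered Gaussian covariates, $3R^2\operatorname{tr}\Sigma_t\le\sigma_t^2$ is enough. The assumption implies $\eta_t\Sigma_t\preceq I$, since $\Sigma_t^2\preceq\mathbb E(XX^\top)^2$. If it holds only after multiplying each $\sigma_t^2$ by $S>1$, our algorithms can use the inflated variances, and the upper bounds grow by a factor $S$.

**Goal.** For a nonzero matrix $W\succeq0$ of rank $r$, the risk is
$$\mathbb E(\hat\theta-\theta_T^*)^\top W(\hat\theta-\theta_T^*).$$
Taking $W=\Sigma_T$ gives the excess risk on the target. Taking $W=vv^\top$ gives the error at a test point $v$.

Let $\mathcal R^{\max}$ be the supremum of the risk over $\Theta(Q)$, and let $\mathcal R^{\rm avg}$ be its expectation in the average-case model. Their infima over all estimators and all adaptive schedulers using at most $N$ samples are $\mathcal R_N^{\max}$ and $\mathcal R_N^{\rm avg}$.

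**SGD curricula.** Starting at $\theta_0=0$, step $i$ takes a batch $\mathcal B_i$ of fresh samples and sets
$$\theta_i=(1-\lambda_i)\theta_{i-1}+\sum_{j\in\mathcal B_i}\eta^{(j)}(y_j-x_j^\top\theta_{i-1})x_j .$$
The batch sizes, which sum to at most $N$, and the weight decays $\lambda_i\ge0$ are fixed in advance. The tasks and bounded step sizes $\eta^{(j)}\ge0$ in each batch are drawn from a preset distribution, independently of the past. The output is a preset convex combination of the iterates.

Let $\alpha_{i,t}$ be the expected total step size given to task $t$ at step $i$. We require that the mean update does not overshoot:
$$\lambda_iI+\sum_t\alpha_{i,t}\Sigma_t\preceq I.\tag{1}$$

**Stages and variation.** Write $\alpha_{i,t}=\gamma_i\pi_{i,t}$, where $\pi_i$ is a probability vector, called the *mixture* at step $i$. A *stage* is a run of steps with the same mixture. The *variation* of the curriculum is
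$$\tfrac12\sum_i\|\pi_{i+1}-\pi_i\|_1 .$$
A curriculum with $k$ stages has variation less than $k$. If each task's weight first rises and then falls, as under a pacing function that gradually admits new tasks, the variation is at most $T$.

The whole curriculum may itself be drawn at random before training. Limits on samples, stages and variation then apply to every draw.

### 3.2 Oracle rate

Let $\mathcal C_N=\{n\in[0,\infty)^T:\sum_tn_t\le N\}$. For $n,q\in[0,\infty)^T$, define
$$H_t=\frac{n_t\Sigma_t}{\sigma_t^2},\qquad J_t=H_t(I+q_t^2H_t)^{-1},\qquad J(n,q)=\frac{I}{R^2}+\sum_tJ_t .$$
Thus the information supplied by task $t$ saturates at $1/q_t^2$ in every direction. Put $\mathcal Q=\{q:\sum_tQ_t^2/q_t^2\le1\}$, with $0/0=0$.

**Theorem 1.** *The optimal risks satisfy*
$$\mathcal R_N^{\rm avg}\ge\inf_{n\in\mathcal C_N}\operatorname{tr}\big(WJ(n,Q)^{-1}\big),\qquad 
\mathcal R_N^{\max}\ge\frac1{8r^2}\inf_{n\in\mathcal C_N,\,q\in\mathcal Q}\operatorname{tr}\big(WJ(n,q)^{-1}\big).$$

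A mixture weight multiplies $H_t$ by a scalar. The benchmark instead caps the large eigenvalues of $H_t$ and keeps the small ones. This difference is the source of the benefit of order.

### 3.3 Lower bound

**Theorem 2.** *For all integers $1\le k\le N$, there is a problem with $d=T=3$, $R=1$, $\Sigma_T=I$ and Gaussian covariates that satisfies Assumption 1 and has the following properties. They hold for both $W=\Sigma_T$ and $W=\mathbf e_3\mathbf e_3^\top$.*

*(a) Every SGD curriculum with variation at most $k$ has $\mathcal R^{\max}\ge1/4$ and $\mathcal R^{\rm avg}\ge1/8$.*

*(b) Some SGD curriculum has $\mathcal R^{\max}\lesssim\sqrt{k/N}$ and $\mathcal R^{\rm avg}\lesssim\sqrt{k/N}$.*

The bound $1/4$ holds at one fixed parameter value, so it also applies to a curriculum designed by an oracle that knows the parameters. Taking $k=3$ covers all static mixtures and pacing-function curricula.

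**Proof highlights.** Source 1 observes a strong feature and a weak feature. Source 2 observes the same features, each tilted slightly toward a third coordinate. Comparing the sources therefore gives two readings of that coordinate. The strong feature has such a small tilt that the transfer distance corrupts its reading. The weak feature gives the correct reading.

Reweighting the tasks scales both readings together. Every positively weighted sum of the two population losses is minimized where the third coordinate is $1/10$, although its true value is $1$. Exact optimization therefore does not help.

To handle changing mixtures, we find a linear function of the mean iterate that tracks the third coordinate. Training at a fixed mixture cannot push this function much above $1/10$, and a unit of variation raises it by only $O(1/k)$. The proof of (a) uses $N$ only to limit the number of noisy target labels.

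### 3.4 Upper bound

A *block* is a run of consecutive steps on one task. Our curriculum mixes the near tasks sample by sample and presents the far tasks in blocks.

**Algorithm 1 (Random blocks).** The input is $n\in\mathcal C_N$, a vector $q$, and $k\le N$.

1. Put $\Lambda=\sqrt{2N/k}$, $n_t'=n_t/4$ and $\kappa_t=n_t'q_t^2/R^2$. Assign parameters as follows.

| Task | Step size | Mean block length $b_t$ | Expected visits $m_t$ |
|---|---|---|---|
| near: $\kappa_t\le\Lambda$ | $\eta_t/\Lambda$ | $1$ | $n_t'$ |
| far: $\kappa_t>\Lambda$ | $\eta_t$ | $1+\kappa_t$ | $n_t'/(\Lambda b_t)$ |

2. Plan $M=\max\{1,\lceil\sum_tm_t\rceil\}$ independent rounds. A round is a block of task $t$ with probability $m_t/M$, and is idle with the remaining probability. The block length is geometric on $\{1,2,\dots\}$ with mean $b_t$.
3. Redraw the plan until it has at most $N$ steps and fewer than $k/2$ far blocks.
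4. Run single-sample SGD without weight decay. Return the average of the $M$ end-of-round iterates.

To treat both models at once, call fixed or random parameters *$q$-regular* if, for all $t$ and all fixed vectors $u_1,\dots,u_T$,
$$\mathcal M(\theta_T^*)\preceq R^2I,\qquad \mathcal M(\delta_t)\preceq R^2I,\qquad \mathbb E\Big(\sum_tu_t^\top\delta_t\Big)^2\le\sum_tq_t^2\|u_t\|^2 .\tag{2}$$
The average-case model is $Q$-regular. By Cauchy–Schwarz, every point of $\Theta(Q)$ is $q$-regular for every $q\in\mathcal Q$.

**Theorem 3.** *Under Assumption 1, Algorithm 1 is an SGD curriculum with at most $k$ stages. For $q$-regular parameters,*
$$\mathcal M(\hat\theta-\theta_T^*)\preceq2400\sqrt{N/k}\;J(n,q)^{-1}.$$
*Consequently, suitable choices of $(n,q)$ give, respectively,*
$$\mathcal R^{\rm avg}\lesssim\sqrt{N/k}\;\mathcal R_N^{\rm avg},\qquad \mathcal R^{\max}\lesssim r^2\sqrt{N/k}\;\mathcal R_N^{\max}.$$

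At $k=N$, the rule is to divide the samples of a far task into about $R^2/q_t^2$ blocks. Once $(n,q)$ is chosen, the order does not depend on the covariances or on $W$.

Theorems 2 and 3 together give our main result.

**Corollary 1.** *Let $1\le k\le N$. With the supremum taken over all problems satisfying Assumption 1,*
$$\sup\ \frac{\inf\{\mathcal R^{\rm avg}:\text{ SGD curricula with at most }k\text{ stages}\}}{\mathcal R_N^{\rm avg}}\ \asymp\ \sqrt{\frac Nk}.$$
*The same holds with variation at most $k$ in place of $k$ stages. Both statements hold for worst-case risk over matrices $W$ of rank at most $r$, with constants depending only on $r$.*

## 4 Analysis of the Last Iterate

Algorithm 1 may end on a distant task, and it relies on averaging to absorb the resulting error. We now remove both the averaging and the random order.

**Algorithm 2 (Far to near).** The input is $n\in[1,N]^T$ and $q\in[0,R]^T$. Let $D=\lfloor\log_2N\rfloor$.

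1. Give task $t$ the level $\ell_t=\lfloor\log_2\min\{n_t,R^2/q_t^2\}\rfloor$, and put $m_t=2^{\ell_t}$. A block of task $t$ consists of $b_t=\lceil n_t/m_t\rceil$ steps of size $\eta_t$ along the batch-averaged gradient.
2. Let $\mathsf S_\ell$ list one block of each task of level $\ell$, followed by the same list reversed.
3. Let $\mathsf C_{D+1}$ be empty, and define the concatenations $\mathsf C_\ell=\mathsf C_{\ell+1}\mathsf S_\ell\mathsf C_{\ell+1}$. Then
$$\mathsf C_0=(\mathsf C_1\mathsf S_0)(\mathsf C_2\mathsf S_1)\cdots(\mathsf C_{D+1}\mathsf S_D).$$
4. Run $\mathsf C_0$ on fresh samples, using batch size $2^s$ during *phase $s$*, the factor $\mathsf C_{s+1}\mathsf S_s$. Return the last iterate.

A task is never used after the phase given by its level, so distant tasks leave early.

**Theorem 4.** *Under Assumption 1, Algorithm 2 uses at most $4(D+1)n_t$ samples from task $t$. For $q$-regular parameters,*
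$$\mathcal M(\hat\theta-\theta_T^*)\preceq72(2T+1)^2(D+2)^2J(n,q)^{-1}.$$
*If $N\ge8T(D+1)$, then $q=Q$ and suitable choices of $n$ use at most $N$ samples and give, respectively,*
$$\mathcal R^{\rm avg}\lesssim T^2(\log N)^3\,\mathcal R_N^{\rm avg},\qquad \mathcal R^{\max}\lesssim r^2T^3(\log N)^3\,\mathcal R_N^{\max}.$$

**Proof highlights.** Phase $s$ adds an error with second moment $O(2^{-s}R^2)I$. The remaining phases must reduce this error to the scale of $J^{-1}$ in every direction. Losing a constant per phase would cost a power of $N$. The palindromic order makes the relevant matrix products positive semidefinite, and operator monotonicity of the square root then lets us compare levels without any loss.

## 5 Discussion

For a gradient learner, order affects the attainable risk even when every loss is a convex quadratic. Sample counts determine how much information a task supplies, while block lengths determine where its influence saturates. A few training phases or a smooth pacing function cannot replace this second control.

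Several questions remain open. Our curricula use known distance bounds, and the best allocation uses the covariances. It would be useful to learn block lengths from observed prediction gains. Theorem 2 concerns preset curricula satisfying (1), and does not cover feedback, momentum or preconditioning. We have not optimized the factor $r^2$ or the factors in Theorem 4.

## Appendix A: Proof of Theorem 1

Matrix inversion is operator convex and reverses the Loewner order. Hence $H\mapsto H(I+q^2H)^{-1}$ is operator concave and operator monotone. Also, $J(n,q)$ increases in $n$ and decreases in $q$. For $c\ge1$,
$$J(n/c,q)\succeq J(n/c,\sqrt c\,q)\succeq J(n,q)/c.\tag{3}$$

**Average risk.** Fix a scheduler, and let $\hat H_t=\sigma_t^{-2}\sum x_jx_j^\top$, summed over its samples from task $t$. The scheduler and the covariates contribute factors to the likelihood that do not depend on the parameters. The posterior is therefore Gaussian. After integrating out the $\delta_t$, the posterior precision of $\theta_T^*$ is
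$$\hat J=R^{-2}I+\sum_t\hat H_t(I+Q_t^2\hat H_t)^{-1}.$$

Let $n_t$ be the expected number of samples from task $t$. Each task is selected before its covariate is drawn, so $\mathbb E\hat H_t=H_t$. By Jensen's inequality, applied twice, every estimator has risk at least
$$\mathbb E\operatorname{tr}(W\hat J^{-1})\ge\operatorname{tr}\big(W(\mathbb E\hat J)^{-1}\big)\ge\operatorname{tr}\big(WJ(n,Q)^{-1}\big).$$

**Worst-case risk for $W=vv^\top$.** Now let $n_t$ be the expected sample counts when all parameters are zero. Define
$$\omega=\max\Big\{v^\top\theta_T^*:\ \theta^*\in\Theta(Q),\ \sum_t\theta_t^{*\top}H_t\theta_t^*\le1\Big\}.$$
By the chain rule, the KL divergence between the laws of the history at zero and at the maximizer is $\frac12\sum_t\theta_t^{*\top}H_t\theta_t^*\le\frac12$. Their total variation distance is at most $1/2$ by Pinsker's inequality. Since $x^2+(x-\omega)^2\ge\omega^2/2$, one of the two risks is at least $\omega^2/8$.

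For $a=(a_1,\dots,a_T)\in\mathbb R^{dT}$, put $u_t=H_t^{1/2}a_t$ and $u_0=v-\sum_{t=1}^Tu_t$. The set $\Theta(Q)$ is compact and convex, so the minimax theorem gives
$$\omega=\max_{\theta^*\in\Theta(Q)}\inf_a\Big[v^\top\theta_T^*+\|a\|-\sum_{t=1}^Tu_t^\top\theta_t^*\Big]=\inf_a\Big[R\|u_0\|+\sum_{t=1}^TQ_t\|u_t\|+\|a\|\Big].$$
For every vector $y$,
$$|u_t^\top y|\le(\|a_t\|^2+q_t^2\|u_t\|^2)^{1/2}(y^\top J_ty)^{1/2}.$$
Summing and applying Cauchy–Schwarz yields
$$v^\top J(n,q)^{-1}v=\sup_{y\ne0}\frac{(v^\top y)^2}{y^\top J(n,q)y}\le R^2\|u_0\|^2+\sum_{t=1}^Tq_t^2\|u_t\|^2+\|a\|^2 .$$
The infimum of the middle term over $q\in\mathcal Q$ is $(\sum_tQ_t\|u_t\|)^2$. Taking the infimum over $a$ gives $\inf_{q\in\mathcal Q}v^\top J(n,q)^{-1}v\le\omega^2$, as required.

**General $W$.** Write $W=\sum_{j=1}^rv_jv_j^\top$ and fix $\varepsilon>0$. Since $v_jv_j^\top\preceq W$, the rank-one case gives $(n^j,q^j)\in\mathcal C_N\times\mathcal Q$ with
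$$v_j^\top J(n^j,q^j)^{-1}v_j\le8\mathcal R_N^{\max}+\varepsilon .$$
Put $n=r^{-1}\sum_jn^j$ and $q_t=\sqrt r\min_jq_t^j$. Then $(n,q)\in\mathcal C_N\times\mathcal Q$, and (3) gives $J(n,q)\succeq J(n^j,q^j)/r$ for every $j$. Summing over $j$ and letting $\varepsilon\to0$ finishes the proof. ∎

## Appendix B: Proof of Theorem 2

**Construction.** Put
$$\mu=\sqrt{k/N},\qquad \psi=\frac1{11\sqrt k},\qquad \phi=3\sqrt\mu\,\psi,\qquad g=\mathbf e_1+\phi\mathbf e_3,\qquad h=\mathbf e_2+\psi\mathbf e_3 .$$
The covariates are centered Gaussian with
$$\Sigma_1=\mathbf e_1\mathbf e_1^\top+\mu\,\mathbf e_2\mathbf e_2^\top,\qquad \Sigma_2=gg^\top+\mu\,hh^\top,\qquad \Sigma_3=I .$$
Take $\sigma_1=\sigma_2=3$, $\sigma_3=10\sqrt N$ and $Q=(0,\phi,0)$. Each covariance has trace at most $3$, so Assumption 1 holds.

### B.1 Proof of (a)

We may condition on any random choice of the curriculum made before training. Consider the point of $\Theta(Q)$ given by
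$$\theta_1^*=\theta_3^*=\mathbf e_3,\qquad \theta_2^*=\mathbf e_3-\phi\mathbf e_1 .\tag{4}$$
It satisfies $\Sigma_1\theta_1^*=0$, $g^\top\theta_2^*=0$ and $h^\top\theta_2^*=\psi$.

**Step 1: mean dynamics.** First run the curriculum with every target label replaced by zero. Let $z=(z_1,z_2,z_3)$ be the mean iterate before a step with parameters $(\lambda,\gamma,\pi)$, and let $z^+$ be the mean afterward. We suppress the step index, so $\pi_t$ is the weight of task $t$.

The $(1,1)$ entry of (1) gives $\lambda+\gamma\le1$. Put $\tau=1-\lambda-\gamma\pi_3$. Since the batch is independent of the current iterate,
$$\begin{aligned}
z_1^+&=\tau z_1-\gamma\,[(1-\pi_3)z_1+\pi_2\phi z_3],\\
z_2^+&=\tau z_2-\gamma\mu\,[(1-\pi_3)z_2-\pi_2\psi(1-z_3)],\\
z_3^+&=\tau z_3-\gamma\pi_2\,[\phi z_1+\mu\psi z_2+\phi^2z_3-\mu\psi^2(1-z_3)].
\end{aligned}\tag{5}$$
Define
$$s_\pi(z)=z_3-\pi_2(\phi z_1+\psi z_2),\qquad \nu=10\gamma\pi_2(1-\pi_2)\mu\psi^2 .$$
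Substituting (5) and using $\phi^2=9\mu\psi^2$ gives the key identity
$$s_\pi(z^+)=\tau s_\pi(z)-\gamma\pi_3\pi_2(\phi z_1+\mu\psi z_2)+\nu\big(\tfrac1{10}-z_3\big).\tag{6}$$

**Step 2: every mean iterate has $|z_3|\le2/5$.** We use induction, starting from $z=0$. Suppose the claim holds for iterates $0,\dots,i-1$.

In each of the first $i$ steps, (5) expresses $z_1^+$ as a convex combination of $z_1$, $0$ and $-\phi z_3$. It expresses $z_2^+$ as a convex combination of $z_2$, $0$ and $\psi(1-z_3)$. Thus iterates $0,\dots,i$ satisfy $|z_1|\le\phi$ and $|z_2|\le2\psi$, and so
$$\phi|z_1|+\psi|z_2|\le\varepsilon:=11\psi^2=\frac1{11k}.\tag{7}$$
In particular, $|z_3-s_\pi(z)|\le\varepsilon$ for every $\pi$.

Rewrite (6) as
$$s_\pi(z^+)=(\tau-\nu)s_\pi(z)+\lambda\cdot0+\gamma\pi_3\big[-\pi_2(\phi z_1+\mu\psi z_2)\big]+\nu\big[\tfrac1{10}+s_\pi(z)-z_3\big].$$
Because $\nu\le\gamma\pi_2$ and $\lambda+\gamma\le1$, the four coefficients are nonnegative. They sum to one. Therefore
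$$|s_\pi(z^+)|\le\max\{|s_\pi(z)|,\ \tfrac1{10}+\varepsilon\}.$$

Between steps, replacing $\pi$ by $\pi'$ changes $s_\pi(z)$ by at most $\varepsilon|\pi_2'-\pi_2|$, by (7). The changes $|\pi_2'-\pi_2|$ sum to at most the variation, which is at most $k$. After step $i$ we therefore have $|s_\pi(z)|\le\frac1{10}+(k+1)\varepsilon$, and
$$|z_3|\le\tfrac1{10}+(k+2)\varepsilon\le\tfrac1{10}+\tfrac3{11}<\tfrac25 .$$
This completes the induction. The output $\hat\theta'$ of this run is a preset convex combination of iterates, so $\mathbb E\,\mathbf e_3^\top\hat\theta'\le2/5$.

**Step 3: restoring the target labels.** The output is linear in the labels. Hence
$$\mathbf e_3^\top\hat\theta=\mathbf e_3^\top\hat\theta'+\sum_{j\text{ from task }3}c_jy_j,$$
where the $c_j$ depend only on the covariates, tasks and step sizes.

Suppose that $\mathbb E(\mathbf e_3^\top\hat\theta-1)^2<1/4$. The target noise contributes $100N\,\mathbb E\sum_jc_j^2$ to this error, so $\mathbb E\sum_jc_j^2\le1/(400N)$. There are at most $N$ target samples. By Cauchy–Schwarz,
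$$\Big|\mathbb E\sum_jc_jy_j\Big|=\Big|\mathbb E\sum_jc_jx_j^\top\mathbf e_3\Big|\le\frac1{20}.$$
Thus $\mathbb E\,\mathbf e_3^\top\hat\theta<1/2$, which contradicts the supposition. The risk at (4) is therefore at least $1/4$ for both choices of $W$.

**Step 4: average risk.** Condition on the covariates, tasks and step sizes. Since $\delta_1=0$, the third coordinate of the error has the form $u^\top\theta_3^*+w^\top\delta_2+\zeta$. Here $u,w$ do not depend on the parameters, and $\zeta$ is centered noise independent of them.

At (4), the square of the parameter term is at most $2(\|u\|^2+\phi^2\|w\|^2)$. This is twice its mean square in the average-case model. Hence $\mathcal R^{\rm avg}\ge1/8$.

### B.2 Proof of (b)

Take $n=(N/2,N/2,0)$ and $q=Q$, which belongs to $\mathcal Q$. Since $N\mu=\sqrt{Nk}$,
$$J_1\succeq\frac{\sqrt{Nk}}{18}(\mathbf e_1\mathbf e_1^\top+\mathbf e_2\mathbf e_2^\top).$$
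Also $H_2\succeq(\sqrt{Nk}/18)hh^\top$ and $\phi^2\|h\|^2\le\mu/k=1/\sqrt{Nk}$. Operator monotonicity gives
$$J_2\succeq\frac{hh^\top}{18/\sqrt{Nk}+\phi^2\|h\|^2}\succeq\frac{\sqrt{Nk}}{19}hh^\top .$$
The inverse of $\mathbf e_1\mathbf e_1^\top+\mathbf e_2\mathbf e_2^\top+hh^\top$ has trace $2+2/\psi^2\le244k$. Consequently $\operatorname{tr}J(n,Q)^{-1}\lesssim\sqrt{k/N}$. Now apply Theorem 3, whose proof does not use Theorem 2, with $N$ stages. ∎

## Appendix C: Proof of Theorem 3

### C.1 One block

**Lemma 1.** *Run single-sample SGD on task $t$ with step size $\eta\le\eta_t$, for a geometric number $K\ge1$ of steps with mean $b$. The block maps $\theta$ to $\theta-B(\theta-\theta_t^*)+\zeta$. The pair $(B,\zeta)$ is independent of $\theta$ and the parameters, and $\mathbb E[\zeta\mid B]=0$. Moreover,*
$$A_t:=\mathbb EB=b\eta\Sigma_t\big(I+(b-1)\eta\Sigma_t\big)^{-1}\preceq I,$$
$$\mathbb EBB^\top\preceq2A_t,\qquad \mathbb E(I-B)(I-B)^\top\preceq I-\tfrac12A_t,\qquad \mathcal M(\zeta)\preceq2R^2A_t .\tag{8}$$

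*Proof.* The matrix $I-B$ is the product of the factors $I-\eta x_jx_j^\top$, and $\zeta$ is linear in the label noises. This gives the first claims.

Put $G=\eta\Sigma_t$, $P=I-G$ and $\rho=1-1/b$. Then $0\preceq P\preceq I$ and $\Pr(K>j)=\rho^j$. Hence
$$A_t=I-\mathbb EP^K=G(I-\rho P)^{-1},$$
which is the stated formula.

Define the order-preserving linear map
$$\mathcal L(V)=\mathbb E(I-\eta XX^\top)V(I-\eta XX^\top).$$
It satisfies $\mathcal L(V)\succeq PVP$ for $V\succeq0$. Assumption 1 gives $I-\mathcal L(I)\succeq G$. With $Z=I-\mathbb E(I-B)(I-B)^\top$, we obtain
$$Z=\sum_{j\ge0}\rho^j\mathcal L^j\big(I-\mathcal L(I)\big)\succeq\sum_{j\ge0}\rho^j\mathcal L^j(G)\succeq G(I-\rho P^2)^{-1}\succeq\tfrac12A_t .$$
The last step uses $1-\rho x^2\le1-\rho^2x^2\le2(1-\rho x)$ on $[0,1]$.

Expanding the definition of $Z$ gives $Z+\mathbb EBB^\top=2A_t$, so both terms are at most $2A_t$. Finally,
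$$\mathcal M(\zeta)\preceq\eta\sigma_t^2\sum_{j\ge0}\rho^j\mathcal L^j(G)\preceq R^2Z.\qquad∎$$

### C.2 Independent rounds

We first analyze Algorithm 1 without the redrawing in step 3.

For a near task, $m_tA_t=R^2H_t/\Lambda$. For a far task, $m_tA_t=R^2J_t/\Lambda$. In both formulas the matrices are computed at $n'$. Put $A=M^{-1}\sum_tm_tA_t$, so that $0\preceq A\preceq I$. Then
$$I+MA\succeq\frac{R^2}{\Lambda}J(n',q),\qquad m_tq_t^2A_t\preceq R^2I .\tag{9}$$
The second inequality uses $q_t^2H_t\preceq\kappa_tI$ for near tasks and $q_t^2J_t\preceq I$ for far tasks.

Let $e_j$ be the iterate after round $j$ minus $\theta_T^*$. Then
$$e_j=e_{j-1}-B_j(e_{j-1}-\delta_{t_j})+\zeta_j,$$
where $B_j=0$ and $\zeta_j=0$ in an idle round. Averaging Lemma 1 over the selected task shows that $\mathbb EB_j=A$ and that (8) holds with $A$ in place of $A_t$.

Define $S_j=\sum_{i=0}^{j-1}(I-A)^i$ and $U=S_M/M$. These matrices commute. For $j\le M$,
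$$AS_j\preceq I,\qquad S_j^2A\preceq MU,\qquad U\preceq I,\qquad U\preceq2(I+MA)^{-1}.\tag{10}$$

**Conditional mean.** Put $\bar e_j=\mathbb E[e_j\mid\theta^*]$ and $g=M^{-1}\sum_tm_tA_t\delta_t$. Then
$$\bar e_j=-(I-A)^j\theta_T^*+S_jg .$$
By (2) and (9),
$$\mathcal M(g)\preceq M^{-2}\sum_tm_t^2q_t^2A_t^2\preceq\frac{R^2}{M}A .$$
Thus $\mathcal M(S_jg)\preceq R^2U$. The average of $(I-A)^j$ over $j=1,\dots,M$ is $(I-A)U$. Minkowski's inequality now gives
$$\mathcal M(\delta_t-\bar e_j)\preceq9R^2I,\qquad \mathcal M\Big(\frac1M\sum_{j=1}^M\bar e_j\Big)\preceq4R^2U.\tag{11}$$

**Fluctuation.** Put $f_j=e_j-\bar e_j$. Then $f_0=0$ and
$$f_j=(I-B_j)f_{j-1}+\xi_j,$$
where $\xi_j$ is $B_j(\delta_{t_j}-\bar e_{j-1})+\zeta_j$ minus its conditional mean given $\theta^*$. By (8) and (11), $\mathcal M(\xi_j)\preceq20R^2A$.

Given $\theta^*$, the vector $f_{j-1}$ is centered and independent of $(B_j,\xi_j)$, so the cross terms vanish. Also, $B_j$ is unconditionally independent of $f_{j-1}$. By induction,
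$$\mathcal M(f_j)\preceq40R^2(I-A/2)+20R^2A=40R^2I .$$

Now write $f_j=(I-A)f_{j-1}+\chi_j$, where $\chi_j=\xi_j-(B_j-A)f_{j-1}$. The $\chi_j$ are martingale differences, with $\mathcal M(\chi_j)\preceq(20+80)R^2A$. By (10),
$$\mathcal M\Big(\frac1M\sum_{j=1}^Mf_j\Big)=\frac1{M^2}\sum_{j=1}^MS_{M-j+1}\mathcal M(\chi_j)S_{M-j+1}\preceq100R^2U .$$

The fluctuation is centered given $\theta^*$, so its second moment adds to that in (11). Using (10), (9) and (3),
$$\mathcal M(\hat\theta-\theta_T^*)\preceq104R^2U\preceq208\Lambda J(n',q)^{-1}\preceq832\Lambda J(n,q)^{-1}.\tag{12}$$

### C.3 Samples and stages

The expected number of samples is $\sum_tm_tb_t\le N/4$. Let $F$ be the number of far blocks. Since $b_t>\Lambda$ for far tasks, $\mathbb EF\le N/(4\Lambda^2)=k/8$. By Markov's inequality, a plan is accepted with probability at least $1/2$. Acceptance is independent of the parameters, and conditioning on it multiplies (12) by at most two. The resulting constant is $1664\sqrt2<2400$.

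To count stages, reveal which rounds are idle, near or far, together with the task and length of every far block. This information determines acceptance and the averaging weights. Given it, the near rounds still choose their tasks independently from one common distribution, so they all have the same mixture. There are therefore at most $2F+1\le k$ stages. Condition (1) follows from $\eta_t\Sigma_t\preceq I$.

Finally, choose $(n,q)$ within a factor two of the relevant infimum in Theorem 1, and take the trace against $W$. ∎

## Appendix D: Proof of Theorem 4

The word $\mathsf C_s$ contains $2^{1-s}m_t$ blocks of task $t$ if $\ell_t\ge s$, and none otherwise. Phase $s$ is an initial segment of $\mathsf C_s$, so it uses at most $2m_tb_t\le4n_t$ samples from that task. This proves the sample bound.

Put $P_t=(I-\eta_t\Sigma_t)^{b_t}$, and let $V_s$ be the product of these matrices along $\mathsf C_s$, with $V_{D+1}=I$. Write $J=J(n,q)$.

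### D.1 Contraction by the remaining phases

**Lemma 2.** *For $0\le s\le D+1$, the matrix $V_s$ is symmetric and*
$$2^{-s}R^2V_s^2\preceq(2T+1)^2J^{-1}.$$

*Proof.* Let $F_\ell$ be the product of the matrices $P_t$ along the first half of $\mathsf S_\ell$. By downward induction,
$$V_\ell=(F_\ell V_{\ell+1})^\top(F_\ell V_{\ell+1}),\qquad 0\preceq V_\ell\preceq V_{\ell+1}^2\preceq I .$$
The matrix square root preserves the Loewner order. Applying it repeatedly gives $V_s^{\alpha}\preceq V_\ell$ for $\ell\ge s$, where $\alpha=2^{s-\ell}$. Since $x^2(1-x^\alpha)\le\alpha x^2\ln(1/x)\le\alpha$ on $(0,1]$,
$$V_s(I-V_\ell)V_s\preceq V_s^2(I-V_s^\alpha)\preceq2^{s-\ell}I.\tag{13}$$

Next we show that every task of level $\ell$ satisfies
$$I-P_t\preceq(T+1)(I-V_\ell).\tag{14}$$
The product $F_\ell V_{\ell+1}$ has at most $T+1$ symmetric factors, each between $0$ and $I$. Apply them successively to a vector $y_0$, obtaining $y_1,y_2,\dots$. Define $d_j\ge0$ by $d_j^2=\|y_{j-1}\|^2-\|y_j\|^2$. Then $\sum_jd_j^2=y_0^\top(I-V_\ell)y_0$.

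If $P$ is the $j$-th factor, the inequalities $(I-P)^2\preceq I-P\preceq I-P^2$ give
$$\|y_j-y_{j-1}\|\le\|(I-P)^{1/2}y_{j-1}\|\le d_j .$$
When that factor is $P_t$, the triangle inequality yields $\|(I-P_t)^{1/2}y_0\|\le\sum_{i\le j}d_i$. Cauchy–Schwarz proves (14).

Finally, let $x\in[0,1]$ be an eigenvalue of $\eta_t\Sigma_t$. The corresponding eigenvalue of $R^2J_t$ is at most
$$\min\{n_tx,R^2/q_t^2\}\le2m_t\min\{b_tx,1\}\le4m_t\big(1-(1-x)^{b_t}\big).$$
Hence $R^2J_t\preceq4m_t(I-P_t)$.

If $\ell_t<s$, this gives $R^2V_sJ_tV_s\preceq4\cdot2^sI$. If $\ell_t\ge s$, then (13) and (14) give $R^2V_sJ_tV_s\preceq4(T+1)2^sI$. Summing over tasks,
$$R^2V_sJV_s\preceq\big(1+4T(T+1)\big)2^sI=(2T+1)^22^sI .$$
The lemma follows because $J^{1/2}V_s$ and its transpose have the same operator norm. ∎

### D.2 Error added in one phase

For symmetric matrices $0\preceq G_i\preceq I$, $i=1,\dots,p$, put $\Phi_i=(I-G_p)\cdots(I-G_{i+1})$. Since $G_i\preceq I-(I-G_i)^2$, we have
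$$\sum_i\Phi_iG_i\Phi_i^\top\preceq\sum_i(\Phi_i\Phi_i^\top-\Phi_{i-1}\Phi_{i-1}^\top)\preceq I .\tag{15}$$

**Transfer bias.** Consider an initial segment of $\mathsf C_s$, possibly ending inside a block. Index its blocks by $\beta$. For a block of length $b$ on task $t$, put $G_\beta=I-(I-\eta_t\Sigma_t)^b$. With exact gradients, the segment maps an error $e$ to $\Phi_0e+w$, where
$$w=\sum_\beta\Phi_\beta G_\beta\delta_{t_\beta}.$$
Task $t$ occurs at most $2^{1-s}m_t$ times, and $m_tq_t^2\le R^2$. For a unit vector $v$, (2), Cauchy–Schwarz and (15) give
$$\mathbb E(v^\top w)^2\le\sum_tq_t^2\Big\|\sum_{\beta:t_\beta=t}G_\beta\Phi_\beta^\top v\Big\|^2\le2^{1-s}R^2\sum_\beta\|G_\beta\Phi_\beta^\top v\|^2\le2^{1-s}R^2.\tag{16}$$

Let $e$ be the error at any step, and put $\bar e=\mathbb E[e\mid\theta^*]$. Applying (16) with $s=0$ and Minkowski's inequality gives $\mathcal M(\delta_t-\bar e)\preceq16R^2I$ for every $t$.

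**Sampling noise.** A step on task $t$ in phase $s$ has the form $e^+=e-\hat G(e-\delta_t)+\zeta$. Here $\hat G$ is the batch average of $\eta_txx^\top$, with mean $G=\eta_t\Sigma_t$. Assumption 1 gives
$$\mathbb E(\hat G-G)^2\preceq2^{-s}G,\qquad \mathbb E(I-\hat G)^2\preceq I-G,\qquad \mathcal M(\zeta)\preceq2^{-s}R^2G .$$
The fluctuation $f=e-\bar e$ satisfies
$$f^+=(I-\hat G)f+(\hat G-G)(\delta_t-\bar e)+\zeta .$$
The cross terms vanish, because $f$ is centered given $\theta^*$ and the label noise is independent and centered. By induction,
$$\mathcal M(f^+)\preceq17R^2(I-G)+17R^2G=17R^2I .$$
Thus $\mathcal M(\delta_t-e)\preceq33R^2I$ at every step.

The difference between the actual step and an exact gradient step is $\chi=(\hat G-G)(\delta_t-e)+\zeta$. It is a martingale difference with $\mathcal M(\chi)\preceq34\cdot2^{-s}R^2G$. Apply (15) to the individual steps of phase $s$. The noise accumulated by the end of that phase has second moment at most $34\cdot2^{-s}R^2I$.

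Let $w_s$ be the sum of this noise and the transfer bias of phase $s$. The noise is centered given $\theta^*$, so (16) gives
$$\mathcal M(w_s)\preceq36\cdot2^{-s}R^2I .$$

### D.3 Proof of the full theorem

After phase $s$, the remaining curriculum is $\mathsf C_{s+1}$. Therefore
$$\hat\theta-\theta_T^*=-V_0\theta_T^*+\sum_{s=0}^DV_{s+1}w_s .$$
By Lemma 2, each of these $D+2$ terms has second moment at most $72(2T+1)^2J^{-1}$. Minkowski's inequality proves the matrix bound.

For the risk bounds, take any $n^*\in\mathcal C_N$ and set
$$n_t=\max\Big\{1,\frac{n_t^*}{8(D+1)}\Big\}.$$
The algorithm then uses at most $4(D+1)T+N/2\le N$ samples. By (3), $J(n,Q)\succeq J(n^*,Q)/(8(D+1))$. Theorem 1 now gives the bound on $\mathcal R^{\rm avg}$.

If $\theta^*\in\Theta(Q)$, then $\theta^*/\sqrt T$ is $Q$-regular. Given the covariates, the error is a linear function of $\theta^*$ plus centered noise that does not depend on $\theta^*$. Scaling the parameters by $\sqrt T$ therefore multiplies its second moment by at most $T$.

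Every $q\in\mathcal Q$ satisfies $q\ge Q$ coordinatewise, so $J(n^*,Q)\succeq J(n^*,q)$. Theorem 1 gives the bound on $\mathcal R^{\max}$. ∎
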